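\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\inte}{\operatorname{int}}

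\title{\bf Koopman--Nemytskii Operators of Accessible Systems:\\ Automatic Compactness and a Kernel-Independent Existence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman--Nemytskii operator is a bounded linear map that sends the tensor product of a state feature and a policy feature to the feature of the next state. This paper asks which systems have one when the kernels may be chosen freely. The policy kernel need only be continuous, and the state kernel bounded, measurable and point-separating.

For an accessible $C^1$ system on a compact connected invariant set, any such operator makes all long products of Koopman operators compact on an interpolation space. Suppose further that the system is analytic, has invertible state Jacobians, and maps the state set into its interior. If an operator exists, then either the system is uniformly contracting, or the state set retracts onto a compact homogeneous manifold of positive dimension on which the model is finite-dimensional. For such systems on a contractible set, an operator exists for some kernels if and only if the system is uniformly contracting, and it can then be chosen Hilbert--Schmidt.

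For analytic policy classes that make the origin locally exponentially stable under switching and are accessible elsewhere, an operator with features of size $O(|x|)$ exists if and only if this stability is global. Smoothness alone therefore does not give the operator, contrary to earlier statements.
\end{abstract}

\section{Introduction}

The Koopman approach to control trades nonlinearity for dimension. For an autonomous map $f$ the trade is generally available: the operator $g\mapsto g\circ f$ is bounded on a Sobolev-type reproducing kernel Hilbert space (RKHS) once $f$ is smooth and nondegenerate \cite{kohne}. Consider instead
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)=:f_{u_t}(x_t),\qquad x_t\in\X\subset\R^d,\quad u_t\in\U\subset\R^p,
\end{equation}
where $u$ is an input value or the parameter of a feedback law. Tang \cite{tang} proposed to represent \eqref{eq:sys} by a bounded operator
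\begin{equation}\label{eq:KN}
T:\cN_\kappa(\X)\otimes\cN_\varkappa(\U)\to\cN_\kappa(\X),\qquad T(\phi_x\otimes\varphi_u)=\phi_{f(x,u)},
\end{equation}
called the \emph{Koopman--Nemytskii operator}. Here $\phi$ and $\varphi$ are the canonical features of a state kernel $\kappa$ and a policy kernel $\varkappa$. Because the same state space appears on both sides, \eqref{eq:KN} can be iterated. This is what makes it useful for multi-step prediction, policy evaluation and controller synthesis.

The prior question is which systems have such an operator. The answer proposed in \cite{tang}, and for input values in \cite{morris}, is that smoothness and nondegeneracy suffice. We show that existence is a stability property, and we identify the property without fixing a family of kernels.

\subsection{Motivation: a threshold that no kernel can move}

Consider the scalar system
\begin{equation}\label{eq:sin}
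x_{t+1}=c\sin x_t+u_t,\qquad |x_t|\le\tfrac32,\quad |u_t|\le\tfrac14,\quad 0<c\le\tfrac54 .
\end{equation}
For every $c$ in this range it is analytic and nondegenerate, and the interval is invariant. It will follow from Theorem \ref{th:main} that a Hilbert--Schmidt operator \eqref{eq:KN} exists when $c<1$. When $c\ge1$, no bounded operator exists for any continuous policy kernel and any bounded, measurable, point-separating state kernel.

The case $c=1$ shows what the proof must overcome. Each map $f_u$ strictly shortens distances, and any two trajectories with the same inputs merge. There is no unstable orbit and no multistability to exploit. Nor can one test the operator on oscillating functions, since the unknown RKHS need not contain them. The only defect of the system is that some trajectories merge more slowly than exponentially.

\subsection{Contributions of this work}

Throughout, $\X$ is compact, connected and invariant, and $\U$ is a convex body. Kernels are restricted only as in the example above.
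\begin{enumerate}
\item \emph{Bounded implies compact} (Theorem \ref{th:compact}). If a $C^1$ system is accessible and $T$ exists, then on an interpolation space all products of Koopman operators are uniformly bounded, and the long ones are compact. The solution maps are therefore equicontinuous, uniformly in time and in the inputs.

\item \emph{Contraction or symmetry} (Theorem \ref{th:dich}). Suppose in addition that $f$ is analytic, has invertible state Jacobians, and takes values in $\inte\X$. If $T$ exists and the system is not contracting, then $\X$ retracts onto a positive-dimensional homogeneous space of a compact Lie group. On that space the RKHS is finite-dimensional.

\item \emph{An exact criterion} (Theorem \ref{th:main}). For these analytic systems with $\X$ contractible, $T$ exists for some kernels if and only if the system is contracting. The same criterion holds without contractibility if $\kappa$ is required to be strictly positive definite.

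\item \emph{Policies that preserve an equilibrium} (Theorem \ref{th:policy}). Consider an analytic policy class that is accessible off the origin and locally exponentially stabilizing under switching. An operator with $\|\phi_x\|=O(|x|)$, the normalization of \cite{tang}, exists if and only if the class is globally exponentially stabilizing under switching. In that case kernels can be chosen so that kernel extended dynamic mode decomposition (EDMD) on a dense sample converges in operator norm (Proposition \ref{prop:learn}).
\end{enumerate}

The central observation is short. By \eqref{eq:KN}, the Koopman operator depends on the input continuously \emph{in operator norm}, so it is close to its average over nearby inputs. By accessibility, that average is compact in the supremum norm. The two statements concern unrelated norms, but both survive on an interpolation space between them.

\subsection{Related works}

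\paragraph{Operator models with inputs.}
Tensor-product models are developed in \cite{tang,morris,bevanda,lazar}. Lazar \cite{lazar} proves boundedness on $L^2$ spaces under mild conditions. Point evaluations are unbounded there, so that result is compatible with ours. Our results also leave untouched error bounds that compare two different norms, as in \cite{kohne,bevanda}. They do contradict \cite[Th.~3.1]{tang} and \cite[Th.~1]{morris} as stated; see \S\ref{sec:ex1} and \S\ref{sec:ex2}.

\paragraph{Existence of exact embeddings.}
Finite-dimensional bilinear and input--state separable models are studied in \cite{fliess,haseli,katayama}. Shang et al.\ \cite{shang} characterize models of the form $z^+=Az+Bu$, also in infinite dimensions. The models considered here are infinite-dimensional and may depend nonlinearly on the input. Yi and Manchester \cite{yi} relate contraction \cite{lohmiller} to \emph{stable} Koopman embeddings. We assume no stability of the model and derive it.

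\paragraph{Obstructions.}
Multiple limit sets obstruct continuous finite-dimensional linear immersions \cite{liu}. Bakker et al.\ \cite{bakker} discuss the effect of controls that cross basin boundaries on bounded observables. Ishikawa \cite{ishikawa} shows that a bounded composition operator on a space of smooth functions excludes periodic points with an expanding direction, under a condition on the jets of the space. We assume neither smoothness nor richness of the observables, and we also decide neutral cases such as $c=1$ in \eqref{eq:sin}.

\paragraph{Tools.}
The individual tools are classical. Smoothing by random inputs comes from Markov chain theory \cite[Ch.~7]{meyn}, and universally regular inputs from Sontag and Wirth \cite{sontag}. Lemma \ref{lem:interp} is an elementary case of the interpolation of compactness \cite{cwikel,cobos}, and it is used as in the method of Ionescu Tulcea and Marinescu \cite{itm}. The link between compact composition operators and attracting fixed points is familiar \cite{kamowitz}, as are limit retractions in holomorphic iteration \cite{abate}. The sufficiency proof adapts the construction of compact operators from holomorphic contractions \cite{ruelle,bandtlow}. The new part of this paper is necessity.

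\subsection{Organization of the paper and notations}

After the preliminaries in \S\ref{sec:pre}, automatic compactness is proved in \S\ref{sec:comp} and the existence criterion in \S\ref{sec:exist}. Policy classes and learning are treated in \S\ref{sec:policy}, and \S\ref{sec:concl} concludes.

\paragraph{Notations.}
A \emph{word} is a finite sequence $\bu=(u_1,\dots,u_t)\in\U^t$, and $|\bu|=t$ is its length. We put $f_\bu=f_{u_t}\circ\dots\circ f_{u_1}$ and $K_\bu g=g\circ f_\bu$, so that $K_{\bv\bw}=K_\bv K_\bw$ for a concatenation. The sets $\X_t=\{f_\bu(x):x\in\X,\ |\bu|=t\}$ are compact and decreasing. A subscript on an operator norm names the space on which the operator acts. The constant $C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

\subsection{Accessibility and contraction}

The first assumption is in force throughout.

\begin{assumption}\label{as:base}
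$\X\subset\R^d$ is compact and connected, and $\U\subset\R^p$ is compact and convex with nonempty interior. The map $f$ is $C^1$ near $\X\times\U$, and $f(\X\times\U)\subset\X$.
\end{assumption}

\begin{definition}
A word $\bv$ is \emph{regular at $x$} if the Jacobian of $f_\bv(x)$ with respect to $\bv$ has rank $d$. The system is \emph{accessible on $S\subset\X$} if there is a length $k$ such that, for every $x\in S$, almost every $\bv\in\U^k$ is regular at $x$.
\end{definition}

The letter $k$ always denotes this length. For analytic $f$, Sard's theorem and the identity theorem show that accessibility means just this: the $k$-step reachable set from each $x\in S$ has nonempty interior. The linearization along a given trajectory need not be controllable.

\begin{definition}
The system is \emph{contracting} if there are $C$ and $\lambda<1$ such that $|\D f_\bu(x)|\le C\lambda^{|\bu|}$ for all $x\in\X$ and all words $\bu$.
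\end{definition}

By the chain rule, it suffices that $|\D f_\bu|\le\frac12$ on $\X$ for all words of some one length. Contraction implies
\begin{equation}\label{eq:lip}
|f_\bu(x)-f_\bu(x')|\le C\mu^{|\bu|}|x-x'|\qquad(x,x'\in\X)
\end{equation}
for some $\mu<1$. Indeed, words of a suitable fixed length halve all distances below some $r_0$. Any two points of $\X$ are joined by a chain of boundedly many steps shorter than $r_0$.

\subsection{Kernels and liftings}

A positive semidefinite real kernel $\kappa$ has an RKHS $\cN_\kappa$ and features $\phi_x=\kappa(x,\cdot)$ with $\langle g,\phi_x\rangle=g(x)$. It is \emph{strictly positive definite} if features of distinct points are linearly independent. This holds when $\kappa$ is \emph{universal}, that is, when $\cN_\kappa$ is a dense subspace of $C(\X)$.

\begin{definition}
The kernels $(\kappa,\varkappa)$ are \emph{admissible} if $\kappa$ is bounded and Borel, $x\mapsto\phi_x$ is injective, and $\varkappa$ is continuous. A \emph{Koopman--Nemytskii operator} is a bounded linear operator satisfying \eqref{eq:KN} for admissible kernels.
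\end{definition}

The necessity proofs use only the following weaker notion.

\begin{definition}
A \emph{lifting} is a Banach space $\cH$ of Borel functions on $\X$ that separates points and satisfies $\|g\|_\infty\le C\|g\|_\cH$, and for which $u\mapsto K_u$ is a norm-continuous map $\U\to\cL(\cH)$.
\end{definition}

If $T$ exists, then $\cN_\kappa$ is a lifting. To see this, put $A_uz=T(z\otimes\varphi_u)$. Then $A_u^*=K_u$ and
\[
\|K_u-K_{u'}\|\le\|T\|\,\|\varphi_u-\varphi_{u'}\|.
\]
More generally, let $\phi$ be a bounded Borel injection of $\X$ into a Banach space $E$. Suppose that $\phi(f_u(x))=A_u\phi(x)$, with $A_u\in\cL(E)$ norm-continuous in $u$. Then $\{\xi\circ\phi:\xi\in E^*\}$, with the quotient norm, is a lifting. This covers exact linear and bilinear models with bounded coefficients.

\subsection{Averaged Koopman operators}

For $\rho\in L^1(\U^n)$ and a bounded Borel function $g$, let
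\[
P_\rho g(x)=\int_{\U^n}g(f_\bv(x))\rho(\bv)\,\mathrm d\bv .
\]

\begin{lemma}[Smoothing]\label{lem:avg}
(a) If almost every word of length $n$ is regular at $x_0$, then $\{P_\rho g:\|g\|_\infty\le1\}$ is equicontinuous at $x_0$.

(b) Let $f$ be $C^\infty$ and $\rho\in C^\infty_c(\inte\U^n)$. Suppose every word in the support of $\rho$ is regular at every point of a compact set $\Gamma\subset\inte\X$. Then $P_\rho g$ is smooth near $\Gamma$, and its derivatives up to order two are bounded on $\Gamma$ by $C_\rho\|g\|_\infty$.
\end{lemma}

\begin{proof}
Let $\bv_0\in\inte\U^n$ be regular at $x_0$. Choose a linear map $\pi$ into $\R^{np-d}$ such that $(x,\bv)\mapsto(x,f_\bv(x),\pi\bv)$ is a diffeomorphism near $(x_0,\bv_0)$. If $\rho$ is continuous and supported near $\bv_0$, a change of variables gives
\[
P_\rho g(x)=\int_\X g(y)q(x,y)\,\mathrm dy
\]
for $x\in\X$ near $x_0$. The function $q$ is continuous, and it is smooth if $f$ and $\rho$ are. Both claims follow for such $\rho$.

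A partition of unity and a finite cover of $\Gamma$ give (b). Under the hypothesis of (a), finite sums of such functions $\rho$ are dense in $L^1(\U^n)$. Since $\|P_\rho g\|_\infty\le\|\rho\|_{L^1}\|g\|_\infty$, this gives (a).
\end{proof}

On a lifting, $P_\rho=\int K_\bv\,\rho(\bv)\,\mathrm d\bv$ is a Bochner integral in $\cL(\cH)$. Uniform continuity of $\bv\mapsto K_\bv$ then gives the following, with densities of small support.

\begin{fact}\label{fact:approx}
For each $\epsilon>0$ there are finitely many probability densities $\rho_i$ on $\U^k$ such that every $\bv\in\U^k$ satisfies $\|K_\bv-P_{\rho_i}\|_\cH\le\epsilon$ for some $i$.
\end{fact}

\subsection{Real interpolation}\label{sec:interp}

Let $\sigma$ be one of the weights $\sigma(x)=1$ and $\sigma(x)=|x|$. Let $\|g\|_\sigma$ be the least $c$ with $|g|\le c\sigma$ on $\X$. Suppose that $\|g\|_\sigma\le\|g\|_\cH$, after rescaling the norm of $\cH$, and let $\cZ$ be the closure of $\cH$ for $\|\cdot\|_\sigma$. For $g\in\cZ$ and $0<\theta<1$, define
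\[
\omega(s,g)=\inf_{h\in\cH}\big(\|g-h\|_\sigma+s\|h\|_\cH\big),\qquad
\|g\|_\cB=\sup_{s>0}s^{-\theta}\omega(s,g).
\]
Let $\cB=\{g\in\cZ:\|g\|_\cB<\infty\}$.

\begin{fact}[{\cite[Ch.~3]{bergh}}]\label{fact:interp}
$\cB$ is a Banach space, and $\|g\|_\sigma\le\|g\|_\cB\le\|g\|_\cH$. An operator $L$ that is bounded on $\cZ$ and on $\cH$ satisfies $\|L\|_\cB\le\|L\|_\cZ^{1-\theta}\|L\|_\cH^\theta$.
\end{fact}

Each $\omega(s,\cdot)$ is a continuous seminorm on $\cZ$. Hence closed balls of $\cB$ are closed in $\cZ$.

\begin{lemma}\label{lem:interp}
Let $L$ be bounded on $\cZ$, with $\|L\|_\cH\le M$. Suppose that the image of the unit ball of $\cZ$ is covered by finitely many balls of $\cZ$ of radius less than $\eta$. Then there is a constant $C$ such that
\[
\|Lg\|_\cB\le(2\eta)^{1-\theta}M^\theta\|g\|_\cB+C\|Lg\|_\sigma\qquad(g\in\cB).
\]
In particular, if $L$ is compact on $\cZ$, it is compact on $\cB$.
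\end{lemma}

\begin{proof}
By density we may use balls of radius $\eta$ with centers in $\cH$. Let $R>0$ bound the $\cH$-norms of the centers. Then $\omega(s,Lz)\le(\eta+sR)\|z\|_\sigma$ for all $z\in\cZ$. For $s\le\eta/R$ and $h\in\cH$, it follows that
\[
\omega(s,Lg)\le2\eta\|g-h\|_\sigma+sM\|h\|_\cH .
\]
Taking the infimum over $h$,
\[
\omega(s,Lg)\le2\eta\,\omega\big(sM/(2\eta),g\big)\le s^\theta(2\eta)^{1-\theta}M^\theta\|g\|_\cB .
\]
For $s>\eta/R$ we have $s^{-\theta}\omega(s,Lg)\le(R/\eta)^\theta\|Lg\|_\sigma$. This proves the inequality.

Now let $L$ be compact on $\cZ$. A bounded sequence in $\cB$ has a subsequence $(g_j)$ for which $(Lg_j)$ is Cauchy in $\cZ$. Apply the inequality to $g_i-g_j$. Since $\eta$ is arbitrary, $(Lg_j)$ is Cauchy in $\cB$.
\end{proof}

\section{Automatic Compactness}\label{sec:comp}

In this section and the next, $\cB$ is formed with $\sigma=1$ and $\theta=\frac12$.

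\subsection{From continuity in the policy to stability}

\begin{theorem}[Automatic compactness]\label{th:compact}
Suppose that Assumption \ref{as:base} holds, that the system is accessible on $\X$, and that $\cH$ is a lifting. Then:
\begin{enumerate}
\item[(a)] $K_\bu$ is compact on $\cB$ whenever $|\bu|\ge k$;
\item[(b)] $M:=\sup_\bu\|K_\bu\|_\cB<\infty$, the supremum being over words of all lengths;
\item[(c)] every $g\in\cB$ is continuous on $\X_k$, and the family of all maps $f_\bu$ is equicontinuous on $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_i=P_{\rho_i}$ be as in Fact \ref{fact:approx}. The operators $K_\bv$ and $P_i$ preserve $\cH$ and do not increase the supremum norm. So they act on $\cZ$ with norm at most one. By Fact \ref{fact:interp}, every $\bv\in\U^k$ satisfies
\begin{equation}\label{eq:near}
\|K_\bv-P_i\|_\cB\le\sqrt{2\epsilon}\quad\text{for some }i .
\end{equation}
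Each $P_i$ is compact on $\cZ$, by Lemma \ref{lem:avg}(a) and the Arzel\`a--Ascoli theorem. It is therefore compact on $\cB$, by Lemma \ref{lem:interp}. Letting $\epsilon\to0$ shows that $K_\bv$ is compact on $\cB$, and so is $K_{\bv\bw}=K_\bv K_\bw$. This proves (a).

Next take $\sqrt{2\epsilon}=\frac14$, and apply Lemma \ref{lem:interp} with small $\eta$ to the finitely many $P_i$. This gives
\begin{equation}\label{eq:DF}
\|K_\bv g\|_\cB\le\tfrac12\|g\|_\cB+C\|g\|_\infty\qquad(|\bv|=k).
\end{equation}
Replace $g$ by $K_\bw g$, and use $\|K_\bw g\|_\infty\le\|g\|_\cB$. The numbers $\alpha_t=\sup_{|\bu|=t}\|K_\bu\|_\cB$ are finite and satisfy $\alpha_{t+k}\le\frac12\alpha_t+C$. This proves (b).

For (c), let $\|g\|_\cB\le1$. By \eqref{eq:near}, each $K_\bv K_\bw g$ is uniformly within $M\sqrt{2\epsilon}$ of some $P_iK_\bw g$. For fixed $\epsilon$, the latter functions form an equicontinuous family. Hence
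\begin{equation}\label{eq:equi}
\{g\circ f_\bu:|\bu|\ge k\}\ \text{ is equicontinuous on }\X .
\end{equation}
Thus $g(f_\bv(x))$ is continuous in $x$. By Fact \ref{fact:interp} it is also continuous in $\bv\in\U^k$, uniformly in $x$, so it is jointly continuous. The continuous surjection $\X\times\U^k\to\X_k$ between compact metric spaces is a quotient map. Therefore $g$ is continuous on $\X_k$.

Suppose that the maps $f_\bu$ are not equicontinuous. Then there are points with $|x_j-x_j'|\to0$ and words $\bu_j$ such that $f_{\bu_j}(x_j)\to y$ and $f_{\bu_j}(x_j')\to y'\ne y$. Necessarily $|\bu_j|\to\infty$, so the images eventually lie in $\X_k$. By \eqref{eq:equi}, $g(y)=g(y')$ for every $g\in\cH$. This is impossible, because $\cH$ separates points.
\end{proof}

\subsection{The limit maps}

Keep the hypotheses of Theorem \ref{th:compact}. Let $\cS$ be the set of uniform limits of sequences $f_{\bu_j}$ with $|\bu_j|\to\infty$. By equicontinuity, $\cS$ is a nonempty compact subset of $C(\X,\X)$. It is closed under composition, and under composition with any $f_\bv$. Splitting words and passing to subsequences shows that every $h\in\cS$ has factorizations
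\begin{equation}\label{eq:fact}
h=h'\circ f_\bv\quad\text{and}\quad h=b\circ a,\qquad |\bv|=k,\quad h',a,b\in\cS .
\end{equation}
An element $e$ is \emph{idempotent} if $e\circ e=e$. It is then a retraction of $\X$ onto $e(\X)$. Every nonempty compact semigroup contains an idempotent (the Ellis--Numakura lemma).

\begin{proposition}\label{prop:limit}
Under the hypotheses of Theorem \ref{th:compact}:
\begin{enumerate}
\item[(a)] for each $h\in\cS$, the operator $K_hg=g\circ h$ is compact on $\cB$;
\item[(b)] if $e\in\cS$ is idempotent and $Y=e(\X)$, then the spaces of restrictions $\cH|_Y$ and $\cB|_Y$ are equal and finite-dimensional;
\item[(c)] every $h\in\cS$ equals $b\circ e\circ a$ for some $a,b\in\cS$ and some idempotent $e\in\cS$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $f_{\bu_j}\to h$ and $g\in\cB$. Since $g$ is uniformly continuous on $\X_k$, we have $K_{\bu_j}g\to g\circ h$ uniformly. Closed balls of $\cB$ are closed in $\cZ$, so $\|K_h\|_\cB\le M$. By \eqref{eq:fact}, $K_h=K_\bv K_{h'}$, which is compact.

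(b) $K_e$ is a compact projection, so it has finite rank. Its kernel consists of the functions that vanish on $Y$. Hence $\cB|_Y$ is finite-dimensional. The subspace $\cH|_Y$ is uniformly dense in it, and therefore equal to it.

(c) Repeated use of \eqref{eq:fact} gives $h=b_n\circ a_n$ with $a_n,b_n\in\cS$, where $b_n\in b_{n'}\circ\cS$ whenever $n'>n$. Pass to a subsequence along which $a_n\to a$ and $b_n\to b$. Then $h=b\circ a$, and compactness of $\cS$ gives $b\in b\circ\cS$. So $\{c\in\cS:b\circ c=b\}$ is a nonempty compact semigroup. Any idempotent $e$ in it has the required property.
\end{proof}

\begin{remark}[Closed manifolds]
The arguments so far use only local coordinates and compactness. They hold unchanged when $\X$ is a closed connected manifold. If every $f_u$ is onto, as for a sampled flow, then every element of $\cS$ is onto, and the only idempotent is the identity. Thus every lifting of an accessible sampled flow on such a manifold is finite-dimensional.
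\end{remark}

\section{Existence of the Koopman--Nemytskii Operator}\label{sec:exist}

\begin{assumption}\label{as:an}
In addition to Assumption \ref{as:base}, $f$ is real-analytic near $\X\times\U$, $\det\D f_u(x)\ne0$ on $\X\times\U$, $f(\X\times\U)\subset\inte\X$, and the system is accessible on $\X$.
\end{assumption}

\subsection{Regularity of the limit maps}

Equicontinuity does not settle \eqref{eq:sin} at $c=1$. For that we need convergence of derivatives. In this subsection, Assumption \ref{as:an} holds and $\cH$ is a lifting.

Fix an open set $O$ with $\X_1\subset O$ and $\overline O\subset\inte\X$. Let $\|g\|_{C^2}$ be the supremum over $O$ of the derivatives of $g$ of orders zero to two. Since $f_u(O)\subset O$, each $K_u$ is bounded for this norm, uniformly in $u$. Let $\cD$ consist of those $g\in\cH$ that are $C^2$ on $O$ with $\|g\|_{C^2}<\infty$. This space is invariant under every $K_u$.

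\begin{lemma}\label{lem:univ}
Let $\ell=(d+1)k$ and $\epsilon>0$. There is a finite set of probability densities $\rho$ on $\U^\ell$ with $\|P_\rho g\|_{C^2}\le C\|g\|_\infty$, such that every $\bv\in\U^\ell$ satisfies $\|K_\bv-P_\rho\|_\cB<\epsilon$ for one of them.
\end{lemma}

\begin{proof}
We first show that the words that are regular at every point of $\inte\X$ are dense in $\inte\U^\ell$; compare \cite{sontag}. Split a word into blocks $\bv_1,\dots,\bv_{d+1}$ of length $k$. The state Jacobians are invertible, so the word is regular at $x$ as soon as one block $\bv_i$ is regular at $f_{\bv_1\cdots\bv_{i-1}}(x)$. Let $\Sigma_j$ be the set of $x\in\inte\X$ for which this fails for all $i\le j$.

We choose the blocks in turn, each arbitrarily close to a prescribed one, so that $\Sigma_j$ is covered by countably many connected analytic submanifolds of $\inte\X$ of dimension $d-j$. For $j=0$, take the components of $\inte\X$. Given the cover of $\Sigma_j$, pick a point $x_N$ in each of its members $N$. Let $\Delta(y,\bv)$ be the sum of the squared $d\times d$ minors of the Jacobian of $f_\bv(y)$ with respect to $\bv$. By accessibility, almost every block $\bv_{j+1}$ makes the analytic function
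\[
x\mapsto\Delta(f_{\bv_1\cdots\bv_j}(x),\bv_{j+1})
\]
nonzero at every $x_N$.

On $N$, this function vanishes to finite order at each of its zeros. Each zero therefore lies on the regular zero set of one of its partial derivatives, taken in a countable atlas of $N$. This gives the cover of $\Sigma_{j+1}$. When $j=d$, each $N$ is a point, so $\Sigma_{d+1}$ is empty.

Given $\bv$, choose such a word $\bv'$ close to it. By compactness, all words near $\bv'$ are regular on $\overline O$. Take a smooth probability density $\rho$ with small support around $\bv'$. Lemma \ref{lem:avg}(b) gives the $C^2$ bound. Norm continuity and Fact \ref{fact:interp} give $\|K_\bv-P_\rho\|_\cB<\epsilon$. This inequality is open in $\bv$, so finitely many densities suffice.
\end{proof}

\begin{lemma}\label{lem:chart}
At every $x\in O$ there are $d$ functions in $\cD$ with linearly independent differentials.
\end{lemma}

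\begin{proof}
Let $\nu(x)=\dim\{\D g(x):g\in\cD\}$. The identity $\D g(f_u(x))\,\D f_u(x)=\D(K_ug)(x)$ and invertibility of $\D f_u$ give $\nu(f_u(x))\le\nu(x)$.

Suppose that $\nu(x)<d$. By accessibility, $\nu<d$ on a nonempty open subset of $O$. Choose a point $y$ where $\nu$ is largest on that subset, and $\nu(y)$ functions in $\cD$ with independent differentials at $y$. Near $y$, their differentials span all the $\D g$ with $g\in\cD$. Their common level set through $y$ has positive dimension. It thus contains a nonconstant arc on which every $g\in\cD$ is constant.

Fix $\bv\in\U^\ell$. For $g\in\cH$, Lemma \ref{lem:univ} shows that $g\circ f_\bv$ is a uniform limit of functions $P_\rho g\in\cD$. Hence $g\circ f_\bv$ is constant on the arc. Since $\cH$ separates points, $f_\bv$ is constant on the arc. This contradicts the local injectivity of $f_\bv$.
\end{proof}

\begin{proposition}\label{prop:C1}
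If $f_{\bu_j}\to h$ uniformly and $|\bu_j|\to\infty$, then the convergence holds in $C^1$ on compact subsets of $O$.
\end{proposition}

\begin{proof}
Let $\Lambda\ge1$ bound all $K_\bv$ with $|\bv|\le\ell$ for the norm $\|\cdot\|_{C^2}$. It then bounds their averages too. Apply Lemma \ref{lem:univ} with $\epsilon=1/(8\Lambda)$.

Write an arbitrary word as $\bu=\bv_1\cdots\bv_n\bw$, with $|\bv_i|=\ell$ and $|\bw|<\ell$. Write $K_{\bv_i}=P_i+R_i$, where $P_i$ is supplied by the lemma. The remainder $R_i$ has norm at most $\epsilon$ on $\cB$, and at most $2\Lambda$ for $\|\cdot\|_{C^2}$. For $g\in\cD$, expand according to the first occurrence of a factor $P_i$:
\[
K_\bu g=\sum_{i=0}^{n-1}R_1\cdots R_i\,P_{i+1}K_{\bv_{i+2}\cdots\bv_n\bw}\,g+R_1\cdots R_nK_\bw g=:\sum_{i=0}^nz_i .
\]
Theorem \ref{th:compact}(b) and Lemma \ref{lem:univ} give
\[
\|z_i\|_\infty\le C\epsilon^i,\qquad\|z_i\|_{C^2}\le C(2\Lambda)^i,
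\]
where $C$ depends on $g$ but not on $\bu$ or $i$.

On a closed ball in $O$, Taylor's formula gives Landau's inequality $|\D z|\le C\|z\|_\infty^{1/2}\|z\|_{C^2}^{1/2}$. Hence $|\D z_i|\le C2^{-i}$ on the ball. Each $\D z_i$ also has Lipschitz constant at most $C(2\Lambda)^i$ there. So the gradients $\D(K_\bu g)$ are bounded and equicontinuous on the ball, uniformly in $\bu$. It follows that $g\circ f_{\bu_j}\to g\circ h$ locally in $C^1$ on $O$.

Finally, let $x\in O$. Then $h(x)\in O$, and Lemma \ref{lem:chart} provides a local chart at $h(x)$ with components in $\cD$. Composing with the inverse of this chart gives $f_{\bu_j}\to h$ in $C^1$ near $x$.
\end{proof}

\subsection{Contraction or symmetry}

\begin{theorem}[Dichotomy]\label{th:dich}
Suppose that Assumption \ref{as:an} holds and that $\cH$ is a lifting. If the system is not contracting, there is an idempotent $e\in\cS$ whose image $Y$ has the following properties:
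\begin{enumerate}
\item[(a)] $Y$ is a compact connected $C^1$ submanifold without boundary, of positive dimension, and it is a retract of $\X$;
\item[(b)] $\cH|_Y$ is finite-dimensional;
\item[(c)] $G=\{h|_Y:h\in\cS,\ h(Y)=Y\}$ is a compact Lie group that acts transitively on $Y$ and preserves $\cH|_Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that every idempotent in $\cS$ is constant. By Proposition \ref{prop:limit}(c), every element of $\cS$ is then constant. Equicontinuity and Proposition \ref{prop:C1} imply that $\sup_{|\bu|=t}\sup_{\X_1}|\D f_\bu|\to0$. Every trajectory enters $\X_1$ in one step, so the system is contracting.

We may therefore fix a nonconstant idempotent $e$. Its image $Y\subset O$ is compact and connected, and has more than one point. Part (b) is Proposition \ref{prop:limit}(b).

(a) By Proposition \ref{prop:C1}, $e$ is $C^1$ on $O$. We use H.~Cartan's linearization of a retraction. For $y\in Y$, the matrix $\Pi=\D e(y)$ is a projection. The map
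\[
\psi(x)=\Pi(e(x)-y)+(I-\Pi)(x-e(x))
\]
satisfies $\D\psi(y)=I$ and $\psi\circ e=\Pi\psi$. Near $y$, it is thus a chart that carries $Y$, the fixed set of $e$, onto an open subset of the range of $\Pi$.

(c) $G$ is a compact semigroup of surjections of $Y$, so its only idempotent is the identity. For $a\in G$, the closure of the positive powers of $a$ thus contains the identity. If $a^{n_j}\to\mathrm{id}$, any limit point of $a^{n_j-1}$ is an inverse of $a$. So $G$ is a compact group. By Proposition \ref{prop:limit} it acts linearly on the finite-dimensional space $\cH|_Y$. This action is continuous and faithful, because the functions are continuous on $Y$ and separate its points. Hence $G$ is a Lie group.

Write $e=h\circ f_{\bv_0}$ with $h\in\cS$ and $|\bv_0|=k$. Replacing $h$ by $e\circ h$, we may assume that $h$ maps into $Y$. For $\bv$ near $\bv_0$, the map $h\circ f_\bv|_Y$ is $C^1$-close to the identity. It is a local diffeomorphism of the compact connected manifold $Y$, so it is onto and belongs to $G$.

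Fix $y\in Y$. The range of $\D e(y)$ is the tangent space of $Y$, so $h:O\to Y$ is a submersion near $f_{\bv_0}(y)$. There are interior words arbitrarily near $\bv_0$ that are regular at $y$. At such a word, $\bv\mapsto h(f_\bv(y))$ is a submersion. The orbit $Gy$ therefore has an interior point, and so it is open in $Y$. All orbits are open and $Y$ is connected, so there is only one.
\end{proof}

\subsection{The existence criterion}

\begin{proposition}[Sufficiency]\label{prop:suff}
Suppose that Assumption \ref{as:base} holds, that $f$ is real-analytic near $\X\times\U$, and that the system is contracting. Then there are analytic kernels $\kappa,\varkappa$, whose RKHSs contain all polynomials, for which $T$ exists and is Hilbert--Schmidt. One may replace $\varkappa$ by any Sobolev kernel on $\U$.
\end{proposition}

\begin{proof}
Extend $f$ holomorphically to a complex neighborhood of $\X\times\U$. Choose $\tau$ with $|\D f_\bu|\le\frac14$ on $\X$ for $|\bu|=\tau$. There are $r_0>0$ and $\Lambda\ge1$ such that, for $x\in\X$ and $z\in\mathbb C^d$ with $|z-x|\le r_0$,
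\begin{equation}\label{eq:cx}
|f_\bu(z)-f_\bu(x)|\le
\begin{cases}\Lambda|z-x|,&|\bu|<\tau,\\ \frac12|z-x|,&|\bu|=\tau.\end{cases}
\end{equation}
Put $\mu=2^{-1/\tau}$ and $\delta(z)=\operatorname{dist}(z,\X)$. On $\{\delta\le r_0\}$, define
\[
W(z)=\max_{0\le|\bu|<\tau}\mu^{-|\bu|}\,\delta(f_\bu(z)).
\]
This function is continuous and satisfies $\delta\le W\le2\Lambda\delta$. By \eqref{eq:cx}, $W(f_u(z))\le\mu W(z)$ for $u\in\U$ and $\delta(z)\le r_0/\Lambda$.

Fix $0<r<r_0/(2\Lambda)$. Let $\Omega=\{W<r\}$ and $\Gamma=\{W\le(1+\mu)r/2\}$. Then $\Omega$ is bounded and open, and $\Gamma$ is a compact subset that contains $\X$. By uniform continuity, $f(\Omega\times V)\subset\Gamma$, where $V\subset\mathbb C^p$ is the set of points within a sufficiently small distance of $\U$.

Let $A^2(\Omega)$ be the Bergman space of square-integrable holomorphic functions, with kernel $B_\Omega$. Consider
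\[
K:A^2(\Omega)\to A^2(\Omega\times V)=A^2(\Omega)\otimes A^2(V),\qquad Kg=g\circ f .
\]
For an orthonormal basis $(g_j)$,
\[
\sum_j\|Kg_j\|^2=\int_{\Omega\times V}B_\Omega(f,f)\le\operatorname{vol}(\Omega\times V)\max_{z\in\Gamma}B_\Omega(z,z)<\infty .
\]
So $K$ is Hilbert--Schmidt. Its adjoint maps $B_\Omega(\cdot,x)\otimes B_V(\cdot,u)$ to $B_\Omega(\cdot,f(x,u))$.

Both $\Omega$ and $V$ are invariant under conjugation. Hence $\kappa=B_\Omega|_{\X\times\X}$ and $\varkappa=B_V|_{\U\times\U}$ are real kernels. Their RKHSs consist of the real-valued restrictions of Bergman functions, so they contain the real polynomials. The restriction of $K^*$ to the closed real span of the features is $T$.

If $\varkappa'$ is a Sobolev kernel, then $\cN_\varkappa\subset\cN_{\varkappa'}$. The inclusion $J$ is bounded, by the closed graph theorem, and $J^*\varphi'_u=\varphi_u$. The operator for $\varkappa'$ is $T(I\otimes J^*)$.
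\end{proof}

\begin{theorem}[Existence criterion]\label{th:main}
Under Assumption \ref{as:an}, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is contracting;
\item[(ii)] a Hilbert--Schmidt Koopman--Nemytskii operator exists for some universal analytic kernels;
\item[(iii)] a Koopman--Nemytskii operator exists for some admissible kernels with $\kappa$ strictly positive definite.
\end{enumerate}
If $\X$ is contractible, for example convex, they are also equivalent to each of the following:
\begin{enumerate}
\item[(iv)] a Koopman--Nemytskii operator exists for some admissible kernels;
\item[(v)] the system has a lifting.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:suff} gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v) are immediate from \S\ref{sec:pre}.

Suppose that a lifting exists and (i) fails, and let $Y$ be given by Theorem \ref{th:dich}. Since $Y$ is infinite and $\cH|_Y$ is finite-dimensional, $\cH$ is not the RKHS of a strictly positive definite kernel. This proves (iii)$\Rightarrow$(i).

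A closed manifold of dimension $n\ge1$ has $H_n(Y;\mathbb Z/2)\ne0$. So $Y$ cannot be a retract of a contractible space. This proves (v)$\Rightarrow$(i) when $\X$ is contractible.
\end{proof}

\subsection{Examples: the threshold and the hypotheses}\label{sec:ex1}

System \eqref{eq:sin} satisfies Assumption \ref{as:an} with $k=1$. We have $|\D f_\bu|\le c^{|\bu|}$, with equality at $x=0$ under zero inputs. So the system is contracting exactly when $c<1$, which proves the claims of the introduction.

For $c\ge1$ it also satisfies the hypotheses of \cite[Th.~1]{morris}. The bilinear model asserted there would give a lifting after a constant feature is appended. That theorem therefore needs an additional hypothesis.

The implication (iv)$\Rightarrow$(i) fails if any one of the following hypotheses is dropped.

\paragraph{Contractibility.}
On the annulus $1\le|z|\le3$ in $\mathbb C$, with $|u_1|,|u_2|\le\frac14$, let
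\[
f(z,u)=\mathrm e^{\mathrm iu_1}\big(z/2+(1+u_2)z/|z|\big).
\]
Assumption \ref{as:an} holds, and the feature $(z,z/|z|)$ evolves linearly for each $u$, so $T$ exists for finite-rank kernels. Differences of angles are preserved, so the system is not contracting. In Theorem \ref{th:dich}, $Y$ is a circle.

\paragraph{Mapping into the interior.}
Let $f(x,u)=(1-u_1-u_2)x+u_1$ on $[0,1]$, with $u\in[0,\frac14]^2$. This system is accessible and bilinear in $(1,x)$ and $(1,u)$, but $f_0$ is the identity.

\paragraph{Accessibility.}
Let $f(x,u)=\frac54\sin x$ on $[-\frac32,\frac32]$. The operator exists for a Sobolev kernel $\kappa$ and $\varkappa\equiv1$, although the origin is unstable.

\section{Feedback Policies, Learning and Synthesis}\label{sec:policy}

\subsection{Policies that preserve an equilibrium}

The policies in \cite{tang} all fix the origin, so accessibility fails at that point. The features used there satisfy $\|\phi_x\|\propto|x|$. Together with local stability, this normalization replaces the missing accessibility.

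\begin{assumption}\label{as:eq}
In addition to Assumption \ref{as:base}, $0\in\inte\X$, $f(0,u)=0$ for all $u$, and the system is accessible on $\X\setminus\{0\}$. There are $r>0$, $C_0\ge1$ and $0<\lambda<1$ such that
\begin{equation}\label{eq:es}
|f_\bu(x)|\le C_0\lambda^{|\bu|}|x|
\end{equation}
for all words $\bu$ and all $x\in\X$ with $|x|\le r$.
\end{assumption}

The local estimate holds, for instance, if the matrices $\D f_u(0)$ have a common strict quadratic Lyapunov function.

\begin{theorem}[Existence and global stability]\label{th:policy}
Suppose that Assumption \ref{as:eq} holds.
\begin{enumerate}
\item[(a)] Suppose there is a lifting with $|g(x)|\le C|x|\,\|g\|_\cH$, as happens when a Koopman--Nemytskii operator exists with $\|\phi_x\|\le C|x|$. Then \eqref{eq:es} holds on all of $\X$, with a larger $C_0$.
\item[(b)] Conversely, suppose $f$ is real-analytic near $\X\times\U$ and \eqref{eq:es} holds on all of $\X$. Then a Hilbert--Schmidt Koopman--Nemytskii operator exists for analytic kernels such that $\cN_\kappa$ contains the coordinates and, for some $\beta<1$,
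\[
C^{-1}|x|\le\|\phi_x\|\le C|x|,\qquad\|K_\bu\|_{\cN_\kappa}\le C\beta^{|\bu|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use \S\ref{sec:interp} with $\sigma(x)=|x|$. By \eqref{eq:es} and the boundedness of $\X$, there is $M_0$ with $|f_\bu(x)|\le M_0|x|$ for all $x$ and $\bu$. Thus $\|K_\bu\|_\cZ\le M_0$.

Choose $t\ge k$ with $2C_0\lambda^t<\eta:=\frac1{16}$. Let $M_1$ bound $\|K_\bu\|_\cH$ for $|\bu|=t$. Choose $\theta>0$ so small that $(2\eta)^{1-\theta}M_1^\theta\le\frac14$.

Consider $L=P_\rho K_\bw$, where $\rho$ is a probability density on $\U^k$ and $|\bw|=t-k$. Let $g$ range over the unit ball of $\cZ$. For $|x|\le r$ we have $|Lg(x)|\le C_0\lambda^t|x|$. On $\{x\in\X:|x|\ge r\}$ the functions $Lg$ are bounded and equicontinuous, by Lemma \ref{lem:avg}(a). They are therefore covered by finitely many balls of $\cZ$ of radius $2C_0\lambda^t$. Lemma \ref{lem:interp} gives
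\[
\|Lg\|_\cB\le\tfrac14\|g\|_\cB+C\|g\|_\sigma .
\]

By Fact \ref{fact:approx} and compactness of $\U^{t-k}$, finitely many such $L$ approximate all $K_\bu$ with $|\bu|=t$ to any prescribed accuracy $\epsilon$ on $\cH$. The accuracy on $\cB$ is then $(2M_0)^{1-\theta}\epsilon^\theta$. For small $\epsilon$ we obtain
\[
\|K_\bu g\|_\cB\le\tfrac12\|g\|_\cB+C\|g\|_\sigma\qquad(|\bu|=t).
\]
Iterating as after \eqref{eq:DF}, now with $\|K_\bw g\|_\sigma\le M_0\|g\|_\cB$, gives $\sup_\bu\|K_\bu\|_\cB<\infty$.

The argument for \eqref{eq:equi} now gives equicontinuity at each $x\ne0$. At the origin it follows from $|K_\bu g(x)|\le M_0|x|\,\|g\|_\sigma$. The rest of the proof of Theorem \ref{th:compact}(c) applies, so the maps $f_\bu$ are equicontinuous.

Fix an infinite input sequence. A trajectory tends to $0$ exactly when it enters $\{|x|<r\}$. The set of initial states for which this happens contains $0$ and is open. It is closed by equicontinuity, so it is all of the connected set $\X$. The open sets $\{|x_n|<r\}$, $n\ge0$, thus cover the compact space $\X\times\U^{\mathbb N}$. Hence all entrance times are at most some $n_0$, and $|f_\bu(x)|\le C_0M_0\lambda^{|\bu|-n_0}|x|$.

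(b) Differentiating \eqref{eq:es} at the origin gives $|\D f_\bu(0)|\le C_0\lambda^{|\bu|}$. So, for a suitable length, all words of that length satisfy $|\D f_\bu|\le\frac12$ on a small ball about $0$. All trajectories remain in this ball after a fixed time. The system is therefore contracting.

Repeat the proof of Proposition \ref{prop:suff} with $A_0^2=\{g\in A^2(\Omega):g(0)=0\}$. By the identity theorem, $f(0,u)=0$ on $V$, so $K$ maps $A_0^2$ into $A_0^2\otimes A^2(V)$. This gives a Hilbert--Schmidt operator $T$. Cauchy's estimates give $|g(z)|\le C|z|\,\|g\|$ for $g\in A_0^2$ and $z\in\Gamma$, whence $\|\phi_x\|\le C|x|$. The coordinates belong to $A_0^2$, which gives the lower bound.

For $z\in\Omega$, let $x$ be a nearest point of $\X$. Iterating \eqref{eq:cx} gives $|f_\bu(z)-f_\bu(x)|\le C\mu^{|\bu|}$. With \eqref{eq:es}, this yields $\sup_\Omega|f_\bu|\le C\beta^{|\bu|}$ for $\beta=\max\{\lambda,\mu\}$. Since $f_\bu(\Omega)\subset\Gamma$ for nonempty words, $\|g\circ f_\bu\|\le C\beta^{|\bu|}\|g\|$ on $A_0^2$. The bound passes to the restrictions to $\X$.
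\end{proof}

The next corollary says exactly when feedback can produce an operator. Write $\U_\delta=\{u\in\U:|u-u_0|\le\delta\}$.

\begin{corollary}[Existence near a policy]\label{cor:near}
Let $u_0\in\U$. Suppose that either Assumption \ref{as:an} holds and $\X$ is contractible, or Assumption \ref{as:eq} holds, $f$ is real-analytic, and features must satisfy $\|\phi_x\|\le C|x|$. Then a Koopman--Nemytskii operator exists on $\U_\delta$ for some $\delta>0$ if and only if $f_{u_0}$ has an equilibrium that is exponentially stable on all of $\X$.
\end{corollary}

\begin{proof}
The assumptions pass from $\U$ to $\U_\delta$. In the first case, necessity follows from Theorem \ref{th:main}, \eqref{eq:lip} and the Banach fixed point theorem. In the second, it follows from Theorem \ref{th:policy}(a).

Conversely, the equilibrium lies in $\inte\X$. The first step in the proof of Theorem \ref{th:policy}(b) gives $\tau$ with $|\D f_{u_0}^\tau|\le\frac14$ on $\X$. For small $\delta$, all words in $\U_\delta^\tau$ then satisfy $|\D f_\bu|\le\frac12$, so the restricted system is contracting. Apply Proposition \ref{prop:suff} in the first case, and \eqref{eq:lip} with Theorem \ref{th:policy}(b) in the second.
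\end{proof}

\subsection{Kernel EDMD and policy evaluation}

Fix continuous admissible kernels and a sequence $(x_i,u_i)$ that is dense in $\X\times\U$ and has linearly independent features. The kernel EDMD estimate $\hat T_m$ maps $\phi_{x_i}\otimes\varphi_{u_i}$ to $\phi_{f(x_i,u_i)}$ for $i\le m$. It vanishes on the orthogonal complement of these features. Starting from $\hat\phi^0=\phi_x$ and applying $\hat T_m(\,\cdot\otimes\varphi_u)$ along a word $\bu$ gives a prediction $\hat\phi^{\bu}$.

\begin{proposition}\label{prop:learn}
(a) If $T$ does not exist for these kernels, then $\|\hat T_m\|\to\infty$.

(b) For the kernels of Proposition \ref{prop:suff} or Theorem \ref{th:policy}(b), $\epsilon_m:=\|\hat T_m-T\|\to0$.

(c) For the kernels of Theorem \ref{th:policy}(b), any $\beta'\in(\beta,1)$ and all large $m$,
\[
\|\hat\phi^{\bu}-\phi_{f_\bu(x)}\|\le C\epsilon_m(\beta')^{|\bu|}|x|
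\]
for all $x$ and $\bu$, with $C$ independent of $m$.
\end{proposition}

\begin{proof}
(a) A bounded subsequence would have a cluster point in the weak operator topology. That operator satisfies \eqref{eq:KN} on the sample, and hence everywhere by continuity.

(b) We have $\hat T_m=T\Pi_m$, where the orthogonal projections $\Pi_m$ tend strongly to the identity. Since $T$ is compact, $T\Pi_m\to T$ in norm.

(c) In the equivalent norm $\|z\|'=\sup_\bu\beta^{-|\bu|}\|K_\bu^*z\|$, every $K_u^*$ has norm at most $\beta$. Its estimate differs from it by at most $C\epsilon_m$. A telescoping sum bounds the error after $t$ steps by $C\epsilon_m\,t(\beta+C\epsilon_m)^{t-1}|x|$, and the claim follows.
\end{proof}

In the setting of (c), let the stage cost be a sum of bounded quadratic forms in $\phi_x$ and in $\phi_x\otimes\varphi_u$. Summing (c) over time bounds the error of the undiscounted infinite-horizon cost by $C\epsilon_m|x|^2$, uniformly in the policy. A policy that minimizes the learned mean cost is therefore $O(\epsilon_m)$-optimal within the class. This recovers guarantees of the kind sought in \cite[Th.~4.2--4.3]{tang}, with different kernels and under a stability hypothesis.

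\subsection{Example: a locally stabilizing policy class}\label{sec:ex2}

Consider the plant and policies
\[
x_{t+1}=x_t-\tfrac1{300}\big[x_t(x_t^2-1)(x_t^2-4)+a_t\big],\qquad a_t=ux_t,\quad|x_t|\le3,\quad|u|\le1 .
\]
The closed loops are polynomial and fix the origin. They satisfy
\[
\D f_u(x)=1-\tfrac1{300}(5x^4-15x^2+4+u)\ge\tfrac1{12},
\]
and they map $[-3,3]$ into itself. With a universal policy kernel bounded by one, Assumptions 3.1 and 3.2 of \cite{tang} hold.

Assumption \ref{as:eq} holds as well, since $\D f_u(0)\le0.99$ and $\partial f/\partial u=-x/300$ is nonzero for $x\ne0$. However, $x=1$ is an equilibrium of $f_0$. By Theorem \ref{th:policy}(a), no operator with $\|\phi_x\|\le C|x|$ exists. This includes every linear--radial kernel used in \cite{tang}, so \cite[Th.~3.1]{tang} fails as stated. Its proof passes from uniform convergence of approximants to their weak convergence in $\cN_\varkappa$. That step requires a bound on their RKHS norms, which universality does not provide.

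\section{Conclusion}\label{sec:concl}

For an accessible system on a compact invariant set, norm-continuous dependence on the policy turns bounded Koopman operators into eventually compact ones, after interpolation. For analytic systems with invertible Jacobians that map a contractible set into its interior, a Koopman--Nemytskii operator consequently exists exactly when the system is contracting. This supports the case made in \cite{tang} for modeling policies in place of open-loop inputs, because feedback can create the required contraction. It also limits the method. In the settings of Corollary \ref{cor:near}, an exact bounded model can serve to optimize only among policies that are already globally stabilizing.

Several questions remain. Sufficiency is proved only for analytic systems, with a state kernel that depends on the system. On non-contractible sets, with kernels that are not strictly positive definite, Theorem \ref{th:dich} is a necessary condition for which we have no converse. Theorem \ref{th:policy} does not cover a common equilibrium that fails to be locally exponentially stable.

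\end{document}
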